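\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\newcommand{\mb}[1]{{\mathbf{#1}}}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\DeclareMathOperator{\Ind}{Ind}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Short proofs of the survey theorem and the small-degree Potts bounds of Bhatnagar and Maneva}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhatnagar and Maneva bound the probability of reconstruction on a tree by replacing the law of the posterior at the root with a \emph{survey} of it. Their main theorem says that surveys are preserved by the distributional recursion attached to a multi-affine map, under the implicit assumption that the non-zero outputs of the map have positive weight. We prove this theorem in a few lines, by one change of measure.

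They apply the theorem, through a long computer calculation, to show non-reconstruction for the 3-state Potts model in four cases of small degree. We prove all four by hand. The three ferromagnetic cases follow from an entropy identity of Formentin and K\"ulske and an elementary inequality. The case of proper 3-colorings of the 3-ary tree follows from the Cauchy--Schwarz and Schur inequalities.
\end{abstract}

\section{Introduction}

When a letter is broadcast down a tree through noisy edges, the letters at a distant level may or may not retain information about it. If they do not, \emph{non-reconstruction} is said to hold. For background, and for the links with Gibbs measures and spin glasses, see \cite{MP03, MM06, Sly11}. The law of the posterior at the root satisfies an exact recursion in the depth, but its support soon becomes too large to store.

Bhatnagar and Maneva \cite{BM} keep the support small by splitting each posterior into a convex combination of a few fixed vectors. They call the result a \emph{survey}. Their main theorem \cite[Theorem 7]{BM} states that the recursion, applied to surveys of its inputs, produces a survey of its output. Their application \cite[Theorem 12]{BM} is non-reconstruction for the 3-state Potts model in four cases. Our contribution is a simpler, self-contained proof of each of these two theorems.

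The original proof of the main theorem lists the possible outputs, groups those that are proportional, writes down new decomposition functions and checks their normalization, first for one input and then for several. We avoid these steps. A survey of $\mb P$ is a random vector whose conditional mean is $\mb P$, and the recursion is a change of measure, so the theorem reduces to Bayes' rule for conditional expectations. The proof covers every multi-affine map whose non-zero outputs have positive weight, an assumption that \cite{BM} uses without stating. It also covers zero outputs, which occur for colorings.

The ingredients of this proof are classical. Couplings with a prescribed conditional mean go back to Blackwell \cite{Bla53} and Strassen \cite{Str65}, though we do not need their existence theorems. The change of measure is known in finance as a change of numeraire; see \cite[Lemma 2.4]{CLM} for a one-dimensional version. The closest arguments in our setting show that belief propagation preserves degradation of channels \cite{RU08, GRP, OAI}. They concern update maps that come from channels, whereas the theorem here concerns general multi-affine maps.

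For the Potts model, the proof in \cite{BM} combines an expansion of Sly \cite{Sly11} with hours of exact computation on surveys. We replace both by a scalar quantity that contracts geometrically. In the ferromagnetic cases it is the symmetrized entropy, whose recursion is due to Formentin and K\"ulske \cite{FK}. Their criterion contains a supremum over the simplex, which they evaluate numerically. We bound it in closed form, losing a little against their values but still exceeding the ranges of \cite{BM}. For colorings we use a second moment, controlled by one application of Cauchy--Schwarz.

We know of no earlier proof of the coloring case without a computer. The criterion of Gu and Polyanskiy \cite{GP} covers 3-colorings only for branching number below $\log 3/\log(3/2)<3$. A recent preprint of OpenAI \cite{OAI} determines the exact 3-state threshold on regular and Poisson trees. On those trees it is stronger than our bounds, but its proof is much longer, and its treatment of colorings is computer-assisted and again uses surveys.

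Section \ref{sec:rec} sets up the recursion for broadcast processes. Section \ref{sec:surveys}, which can be read on its own, proves the main theorem. Section \ref{sec:potts} treats the Potts model and depends only on Section \ref{sec:rec}.

\section{Reconstruction on trees}
\label{sec:rec}

Let $T$ be a Galton--Watson tree whose offspring number $\mb d$ is bounded and has mean $\overline d$. Regular trees are a special case. Let $M$ be a $q\times q$ stochastic matrix. The root receives a uniform color from $\{1,\dots,q\}$, and each child of a vertex of color $a$ independently receives color $b$ with probability $M_{ab}$. For a given tree, write $L^a(n)$ for the law of the colors at distance $n$ from the root when the root has color $a$.

\begin{definition}
Non-reconstruction holds if $\Ex_T[d_{TV}(L^a(n),L^b(n))]\to0$ for all colors $a,b$.
\end{definition}

The \emph{observation at depth $n$} consists of the tree down to level $n$ and the colors on that level. Let $\mu_n^a$ be its law when the root has color $a$, and let $\mu_n=\frac1q\sum_a\mu_n^a$. Define a random vector $U^{(n)}$ by
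\[
U^{(n)}_a=\mu_n^a(\omega)/\mu_n(\omega),\qquad \omega\sim\mu_n .
\]
This is $q$ times the posterior at the root. It takes finitely many values, and its coordinates are non-negative, have mean $1$ and sum to $q$. Since the tree is independent of the root color,
\begin{equation}
\label{eq:tv}
\Ex_T[d_{TV}(L^a(n),L^b(n))]=\tfrac12\,\Ex\big|U^{(n)}_a-U^{(n)}_b\big| .
\end{equation}
The following recursion is standard \cite{MM06}.

\begin{theorem}
\label{thm:rec}
Let $Z$ be the coordinatewise product of $\mb d$ copies of $V=MU^{(n)}$, independent of each other and of $\mb d$, and let $m=\frac1q\sum_aZ_a$. Then for every real function $g$,
\[
\Ex\big[g(U^{(n+1)})\big]=\Ex\big[m\,g(Z/m)\big],
\]
where the integrand is taken to be $0$ when $m=0$.
\end{theorem}

\begin{proof}
Given the degree of the root and its color $a$, the observations in the subtrees of its children are independent. Each has law $\sum_bM_{ab}\mu_n^b$, whose density with respect to $\mu_n$ is $V_a$. So, with respect to the law of $\mb d$ independent samples from $\mu_n$, the measure $\mu_{n+1}^a$ has density $Z_a$ and $\mu_{n+1}$ has density $m$. Their ratio is $Z_a/m$.
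\end{proof}

\section{Surveys of distributions}
\label{sec:surveys}

\subsection{Definitions}

All random variables in this section take finitely many values, and all vector spaces are real coordinate spaces of finite dimension. As in \cite{BM}, $\|v\|$ is the sum of the coordinates of $v$. Note that it is a \emph{linear} function of $v$. A map of several vector arguments is \emph{multi-affine} if it is affine in each argument when the others are fixed.

A \emph{skeleton} is a finite set $\mathcal S$ of vectors, together with non-negative functions $\alpha_s$, $s\in\mathcal S$, on its convex hull, such that
\[
\sum_s\alpha_s(\eta)=1\qquad\text{and}\qquad\sum_s\alpha_s(\eta)\,s=\eta .
\]
A random vector $\mb C$ is a \emph{survey} of $\mb P$ if there is a skeleton whose convex hull contains the support of $\mb P$ and for which $\Prob(\mb C=s)=\Ex[\alpha_s(\mb P)]$ for all $s\in\mathcal S$. This is a relation between the laws of $\mb C$ and $\mb P$.

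\subsection{Properties of surveys}

We first restate the definition in terms of conditional means.

\begin{lemma}
\label{lem:couple}
{\rm (a)} If $\mb C$ is a survey of $\mb P$, then they can be coupled so that $\Ex[\mb C\mid\mb P]=\mb P$.

{\rm (b)} For any jointly distributed $\mb C$ and $X$, the vector $\mb C$ is a survey of $\Ex[\mb C\mid X]$.
\end{lemma}

\begin{proof}
(a) Given $\mb P=\eta$, let $\mb C=s$ with probability $\alpha_s(\eta)$.

(b) Put $\mb P=\Ex[\mb C\mid X]$, so that $\Ex[\mb C\mid\mb P]=\mb P$ by the tower property. Let $\mathcal S$ be the support of $\mb C$. For $\eta$ in the support of $\mb P$ take $\alpha_s(\eta)=\Prob(\mb C=s\mid\mb P=\eta)$. At the other points of the convex hull take any convex decomposition.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 7]{BM}}]
\label{thm:main}
Let $f:\mathcal V_1\times\dots\times\mathcal V_r\to\mathcal V$ be multi-affine. Let $\mb P=(\mb P_1,\dots,\mb P_r)$ and $\mb C=(\mb C_1,\dots,\mb C_r)$ each have independent components, with $\mb C_k$ a survey of $\mb P_k$ for every $k$. Assume that $f(\mb C)$ is not almost surely zero, and that $\|f(\mb C)\|>0$ whenever $f(\mb C)\ne0$. Define $\mb Q$ and $\mb D$, on vectors $\eta$ with $\|\eta\|=1$, by
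\begin{align*}
\Prob(\mb Q=\eta)&\propto\Ex\big[\|f(\mb P)\|\,\Ind[f(\mb P)\propto\eta]\big],\\
\Prob(\mb D=\eta)&\propto\Ex\big[\|f(\mb C)\|\,\Ind[f(\mb C)\propto\eta]\big].
\end{align*}
Then $\mb D$ is a survey of $\mb Q$.
\end{theorem}

\begin{proof}
Couple each pair $(\mb P_k,\mb C_k)$ as in Lemma \ref{lem:couple}(a), independently for different $k$. Given $\mb P$, the $\mb C_k$ are independent with means $\mb P_k$. Averaging over one argument of $f$ at a time gives
\begin{equation}
\label{eq:mart}
\Ex[f(\mb C)\mid\mb P]=f(\mb P),\qquad\text{and hence}\qquad
\Ex\big[\|f(\mb C)\|\bigm|\mb P\big]=\|f(\mb P)\| .
\end{equation}

Let $\Prob^*$ be the probability measure with density proportional to $\|f(\mb C)\|$. Passing to $\Prob^*$ reweights the law of $\mb C$ by $\|f(\mb C)\|$ and, by \eqref{eq:mart}, the law of $\mb P$ by $\|f(\mb P)\|$. So under $\Prob^*$ both weights are almost surely positive, and $f(\mb C)/\|f(\mb C)\|$ and $f(\mb P)/\|f(\mb P)\|$ have the laws of $\mb D$ and $\mb Q$. Since $f(\mb C)$ vanishes wherever the density does, Bayes' rule gives
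\[
\Ex^*\left[\frac{f(\mb C)}{\|f(\mb C)\|}\,\middle|\,\mb P\right]
=\frac{\Ex[f(\mb C)\mid\mb P]}{\Ex\big[\|f(\mb C)\|\bigm|\mb P\big]}
=\frac{f(\mb P)}{\|f(\mb P)\|}.
\]
Lemma \ref{lem:couple}(b), applied under $\Prob^*$, finishes the proof.
\end{proof}

The normalization of $\eta$ and the positivity assumption are implicit in \cite{BM}, where the proof divides by the values of $\|f(\mb C)\|$ and uses them as probability weights. The assumption holds whenever $f(\mb C)$ has non-negative coordinates and $\mb D$ is defined. It cannot simply be dropped. Let $f$ be the identity on $\mathbb R^2$, let $\mb P$ be uniform on $\{(1,0),(0,1)\}$, and obtain $\mb C$ by splitting $(1,0)$ equally into $(2,2)$ and $(0,-2)$. The weights at $(0,1)$ then cancel, so $\mb D$ is constant while $\mb Q$ is not.

The other three properties of surveys in \cite[Theorems 5, 6 and 8]{BM} also follow at once from Lemma \ref{lem:couple}. A survey of a survey is a survey: join the two couplings into a Markov chain and use the tower property. A mixture of surveys is a survey of the corresponding mixture: mix the couplings. Finally, $\Ex[g(\mb P)]\le\Ex[g(\mb C)]$ for convex $g$ and any survey $\mb C$ of $\mb P$, by Jensen's inequality.

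\section{The Potts model on small-degree trees}
\label{sec:potts}

Return to the setting of Section \ref{sec:rec}, with $q=3$ and
\[
M_{ab}=\lambda\Ind[a=b]+\frac{1-\lambda}{3},\qquad -\tfrac12\le\lambda\le1 .
\]
The model is ferromagnetic for $\lambda>0$, and $\lambda=-\frac12$ gives proper colorings.

\begin{theorem}
\label{thm:potts}
For the 3-state Potts model on a Galton--Watson tree with bounded offspring number $\mb d$ of mean $\overline d$, non-reconstruction holds in each of the following cases:
\begin{enumerate}
\item[\rm (i)] $0<\lambda<1$ and $9\,\overline d\,\lambda^2<8+\lambda$;
\item[\rm (ii)] $|\lambda|\le\frac12$ and $\mb d\le3$ almost surely.
\end{enumerate}
\end{theorem}

Write $Y^{(n)}=U^{(n)}-\mb 1$, where $\mb 1=(1,1,1)$. The coordinates of $Y^{(n)}$ are exchangeable and sum to $0$. The vector $V$ of Theorem \ref{thm:rec} equals $\mb 1+\lambda Y^{(n)}$, and its coordinates are non-negative and sum to $3$. Put
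\[
s_n=\tfrac12\Ex\big[(Y^{(n)}_1)^2\big]
=-\Ex\big[Y^{(n)}_1Y^{(n)}_2\big]
=1-\Ex\big[U^{(n)}_1U^{(n)}_2\big]\in[0,1].
\]
The right side of \eqref{eq:tv} is at most $\Ex|Y_1^{(n)}|\le\sqrt{2s_n}$, so it suffices to show that $s_n\to0$.

\subsection{The ferromagnetic regime}

For $y\in(-1,\infty)^3$ with $y_1+y_2+y_3=0$, let $\Phi(y)=\sum_ay_a\log(1+y_a)$.

\begin{lemma}
\label{lem:phi}
For such $y$ and $0<\lambda<1$, we have $\Phi(y)\ge\frac89\sum_ay_a^2$ and
\[
\Phi(\lambda y)\le\frac{9\lambda^2}{8+\lambda}\,\Phi(y).
\]
\end{lemma}

\begin{proof}
Let $h(t)=\sum_ay_a^2/(1+ty_a)$ for $0\le t\le1$, so that $\Phi(y)=\int_0^1h$ and $\Phi(\lambda y)=\lambda\int_0^\lambda h$. We first show that $H:=h(1)$ is at least $\frac89h(0)$.

Write $h(0)=\sum_ay_a^2=6w^2$ with $w\ge0$. Then $w<1$, because $\sum_a(1+y_a)^2<9$. Also each $y_a\le2w$, because, for example, $y_1^2=(y_2+y_3)^2\le2(6w^2-y_1^2)$. The sums over $a$ of $1/(1+y_a)$, $y_a/(1+y_a)$ and $y_a^3/(1+y_a)$ are $3+H$, $-H$ and $6w^2-H$ respectively. Therefore
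\begin{align*}
0\le\sum_a\frac{(2w-y_a)(y_a+w)^2}{1+y_a}
&=\sum_a\frac{2w^3+3w^2y_a-y_a^3}{1+y_a}\\
&=(1-w)\big[(1-w)(1+2w)H-6w^2\big].
\end{align*}
Since $(1-w)(1+2w)\le\frac98$, this gives $H\ge\frac89h(0)$.

Applying this to $ty$ gives $h(t)\ge\frac89h(0)$ for all $t\in[0,1]$, and the first claim follows. As $h$ is convex, we also get $h(t')\le\max\{h(0),h(t)\}\le\frac98h(t)$ whenever $t'\le t$. So on $[\lambda,1]$ the function $h$ is at least $\frac89$ times its average over $[0,\lambda]$. That average is $\Phi(\lambda y)/\lambda^2$, and hence
\[
\Phi(y)=\int_0^1h\ \ge\ \Big(\lambda+\tfrac89(1-\lambda)\Big)\frac{\Phi(\lambda y)}{\lambda^2}
=\frac{8+\lambda}{9\lambda^2}\,\Phi(\lambda y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:potts}(i)]
Since $0<\lambda<1$, the vector $V$ has positive coordinates, and so does $U^{(n)}$ for $n\ge1$. Let $g(u)=u_1\log(u_1/u_2)$. If $W$ has positive exchangeable coordinates summing to $3$, then $\Ex[W_1\log W_2]=\frac12\Ex[(3-W_1)\log W_1]$, and so
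\[
\Ex[g(W)]=\tfrac32\Ex[(W_1-1)\log W_1]=\tfrac12\Ex[\Phi(W-\mb 1)].
\]
By Theorem \ref{thm:rec}, $\Ex[g(U^{(n+1)})]=\Ex[Z_1\log(Z_1/Z_2)]$. The logarithm is a sum over the $\mb d$ independent copies of $V$, and $\Ex[V_1]=1$, so this equals $\overline d\,\Ex[g(V)]$. We have recovered the identity of \cite{FK}:
\[
\Ex[\Phi(Y^{(n+1)})]=\overline d\;\Ex[\Phi(\lambda Y^{(n)})].
\]
For $n\ge1$, Lemma \ref{lem:phi} bounds the right side by $c\,\Ex[\Phi(Y^{(n)})]$, where $c=9\overline d\lambda^2/(8+\lambda)<1$. As $\Ex[\Phi(Y^{(1)})]$ is finite, $\Ex[\Phi(Y^{(n)})]\to0$. The first claim of the lemma now gives $s_n\to0$.
\end{proof}

\subsection{Colorings of the 3-ary tree}

\begin{proof}[Proof of Theorem \ref{thm:potts}(ii)]
Every realization of $T$ is a subtree of the 3-ary tree, and discarding observed colors cannot increase total variation distance. So we may assume $\mb d=3$. Fix $n$, let $t=\lambda^2s_n\in[0,\frac14]$, and consider the moments
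\[
A=\Ex[V_1V_2]=1-t,\qquad B=\Ex[V_1^2V_2],\qquad C=\Ex[V_1V_2V_3].
\]
Since $V_1+V_2+V_3=3$, we have $2B+C=3A$. Write $B=A+\delta$ and $C=A-2\delta$. We claim that
\begin{equation}
\label{eq:delta}
0\le\delta\le\tfrac32t .
\end{equation}
The lower bound holds because $B-C=\frac12\Ex[V_2(V_1-V_3)^2]$. For the upper bound we use Schur's inequality in the form
\[
(3-2V_1)(3-2V_2)(3-2V_3)\le V_1V_2V_3 .
\]
(The pairwise averages of the factors on the left are $V_1,V_2,V_3$. So either exactly one factor is negative, or none is and the AM--GM inequality applies.) Taking expectations gives $36A-8C-27\le C$. Thus $C\ge4A-3$, which is $\delta\le\frac32t$.

By Theorem \ref{thm:rec}, $1-s_{n+1}=\Ex[Z_1Z_2/m]$. Independence of the three copies of $V$ gives $\Ex[Z_1Z_2]=A^3$ and, using \eqref{eq:delta},
\[
\Ex[Z_1Z_2\,m]=\frac{2B^3+C^3}{3}=A^3+6A\delta^2-2\delta^3\le AN,
\]
where $N=A^2+\frac{27}{2}t^2=1-2t+\frac{29}2t^2$. By the Cauchy--Schwarz inequality,
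\[
1-s_{n+1}\ \ge\ \frac{(\Ex[Z_1Z_2])^2}{\Ex[Z_1Z_2\,m]}\ \ge\ \frac{(1-t)^5}{N}.
\]
On $[0,\frac14]$ we have $0<N\le\frac32$ and
\[
(1-t)^5-(1-4t)N=t\big(1-\tfrac{25}2t+48t^2\big)+t^4(5-t)\ \ge\ \frac t6,
\]
because the quadratic has minimum $\frac{143}{768}>\frac16$. Hence $1-s_{n+1}\ge1-4t+\frac t9$, and so
\[
s_{n+1}\le\tfrac{35}{9}\,t\le\tfrac{35}{36}\,s_n .\qedhere
\]
\end{proof}

\subsection{Comparison with earlier bounds}

Theorem \ref{thm:potts} contains all four cases of \cite[Theorem 12]{BM}. The fourth, $\mb d=3$ with $\lambda=-\frac12$, is covered by part (ii). The first three are ferromagnetic, and the condition of part (i) holds at their endpoints:
\begin{enumerate}
\item $\mb d=2$ and $\lambda\le0.69$: here $18\cdot0.69^2<8.57<8.69$;
\item $\mb d=3$ and $\lambda\le0.555$: here $27\cdot0.555^2<8.32<8.555$;
\item $\mb d$ uniform on $\{2,3\}$ and $\lambda\le0.61$: here $22.5\cdot0.61^2<8.38<8.61$.
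\end{enumerate}
The function $9\overline d\lambda^2-\lambda-8$ is convex and negative at $0$, so the condition holds for all smaller positive $\lambda$ too. Values $\lambda\le0$ fall under part (ii). (In the second case \cite{BM} prints ``reconstruction''; its proof and table show that non-reconstruction is meant.) Table \ref{table} gives the resulting ranges.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\overline d$ & \cite{MP03} & \cite{BM} & Theorem \ref{thm:potts}(i) & $\overline d^{\,-1/2}$\\
\hline
2 & 0.6666\dots & 0.69 & 0.6950\dots & 0.7071\dots\\
3 & 0.5302\dots & 0.555 & 0.5631\dots & 0.5773\dots\\
2.5 & 0.5873\dots & 0.61 & 0.6189\dots & 0.6324\dots\\
\hline
\end{tabular}
\caption{Upper ends of the non-reconstruction ranges for $q=3$ and $\lambda>0$. The last column is the Kesten--Stigum bound \cite{KS66}, above which reconstruction holds. The numerical values of \cite{FK} lie between the last two columns, and \cite{OAI} reaches the last column on regular trees.}
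\label{table}
\end{table}

\end{document}
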